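# Distributed MPC with Moving Partitions: The Worst-Case Price of Square Tubes Is Set by the Dimension of the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube-based distributed model predictive control relies on invariant sets that are Cartesian products of local sets. A stable plant may have no such set for any fixed nontrivial partition. This paper lets the partition change periodically and determines the worst-case cost of the product structure. Consider constrained linear plants on a bounded-degree class of graphs with finite asymptotic dimension $d\ge1$. Suppose that a central controller can recover from any admissible state and input within a fixed horizon, while exceeding the constraints by at most a factor $\gamma>1$. Then there are stabilizing product sets that contain $(1-\varepsilon)\gamma^{-d}$ times the centralized feasible region. Each factor is designed from the model of one coalition, whose size is bounded independently of the size of the network. The constant $\gamma^{-d}$ cannot be improved. If no fraction is prescribed, bounded coalitions suffice for all overshoots and horizons exactly on the bounded-degree classes with property A.

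## 1. Introduction

A distributed model predictive control (MPC) scheme can let its controllers act independently when its invariant set is *square*, that is, a Cartesian product of local sets. Hernandez, Baldivieso and Trodden (2016) showed that constraint admissible local tubes imply global stability. They identified the need for a square invariant set as the main source of conservatism, and asked for conditions on the coupling under which one exists.

The underlying question is how much is lost by replacing a central controller with independent ones. For a fixed partition, everything can be lost. Example 1 gives, on any connected graph, a stable plant with no square invariant neighbourhood of the origin, however its subsystems are grouped into two or more coalitions.

This paper answers the question when the grouping may follow a schedule. Let the constraints be local, compact and convex, and let the graphs have bounded degree. Let $\gamma$ and $H$ bound the overshoot and the recovery time achievable by a central controller (Definition 1). Allow the coalition size to depend on $\gamma$, $H$ and the desired accuracy, but not on the number of subsystems. The main result is that the supremum of the scalings of the centralized feasible region that square sets can be guaranteed to retain, for every $H$, is

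$$\gamma^{-d},$$

where $d\geq1$ is the asymptotic dimension of the class of graphs. This is $1/\gamma$ for chains and trees, $1/\gamma^2$ for planar classes that include the square grids, and $1/\gamma^3$ for cubic lattices. Neither weak coupling nor a block-diagonal stabilizing gain is assumed. A second theorem identifies the bounded-degree classes on which moving square sets with bounded coalitions always exist.

Section 2 sets up the problem and Section 3 discusses earlier work. Section 4 contains the construction and the main result. Section 5 treats three examples, and Section 6 concludes.

**Notation.** A network is a finite undirected graph $G$ on $\mathcal M=\{1,\dots,M\}$. Distances and diameters are measured in $G$, and $\mathcal N_r(i)$ is the ball of radius $r$ about $i$. A partition of $\mathcal M$ *cuts* a set if the set meets two of its blocks. The diameter of a partition is the largest diameter of a block. A map $f$ has *range* $q$ if $f(\xi)^i$ depends only on the $\xi^j$ with $j\in\mathcal N_q(i)$. A subscript $C\subseteq\mathcal M$ denotes restriction to $C$, and $\oplus$ is the Minkowski sum. The gauge of $\xi$ with respect to a set $\Xi$ is $\inf\{a\ge0:\xi\in a\Xi\}$.

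## 2. Preliminaries

### 2.1 Local and global dynamics

A plant on $G$ is a system
$$x^i_{t+1}=\sum_{j\in\mathcal N_1(i)}\big(A_{ij}x^j_t+B_{ij}u^j_t\big),\qquad x^i\in\mathbb X_i,\quad u^i\in\mathbb U_i .$$
Globally, $x_{t+1}=Ax_t+Bu_t$, with $\mathbb X=\prod_i\mathbb X_i$ and $\mathbb U=\prod_i\mathbb U_i$.

**Assumption 1.** Each $\mathbb X_i\times\mathbb U_i$ is a compact convex neighbourhood of the origin.

This is assumed throughout. For $\gamma>1$ and $k\ge0$, let $\mathcal R_k$ be the set of states $x_0$ for which some $u_0,\dots,u_{k-1}\in\mathbb U$ give
$$x_t\in\mathbb X\quad(0\le t<k),\qquad x_k\in\tfrac1{2\gamma}\mathbb X .\tag{1}$$
This is the feasible region of a centralized MPC problem with horizon $k$. It is a compact convex subset of $\mathbb X$ containing the origin.

**Definition 1.** For $\gamma>1$ and an integer $H\geq1$, a *$(\gamma,H)$-plant* is a plant with
$$A\mathbb X\oplus B\mathbb U\subseteq\gamma\mathcal R_H.\tag{2}$$

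Thus the successor of any admissible pair can be steered to $\mathbb X/2$ in $H$ steps, with the constraints inflated by $\gamma$. Every stabilizable plant satisfies (2) for some $\gamma$ and $H$, as is seen by applying any stabilizing gain.

### 2.2 Distributed control

The following hypothesis is customary. The main existence result does not need it, but all the counterexamples satisfy it.

**Assumption 2.** There is a gain $K=\operatorname{diag}(K_i)$ such that $F=A+BK$ and all its diagonal blocks are Schur.

A *schedule* is a sequence $(\mathcal P_t)_{t\ge0}$ of partitions of $\mathcal M$, whose blocks are called coalitions. Periodic schedules are extended to $t\in\mathbb Z$.

**Definition 2 (Moving tube).** A moving tube with rate $\lambda\in(0,1]$ consists of a schedule and compact convex sets $\mathbb Y_{C,t}\subseteq\mathbb X_C\times\mathbb U_C$, for $C\in\mathcal P_t$, that contain the origin. The projection $\mathbb Z_{C,t}$ of $\mathbb Y_{C,t}$ onto the states must be a neighbourhood of the origin. The products $\mathbb Y_t=\prod_C\mathbb Y_{C,t}$ and $\mathbb Z_t=\prod_C\mathbb Z_{C,t}$ must satisfy
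$$Ax+Bu\in\lambda\mathbb Z_{t+1}\qquad\text{for all }(x,u)\in\mathbb Y_t .\tag{3}$$
The diameter of the tube is the largest diameter of its partitions.

Each coalition may therefore choose any input with $(x_C,u_C)\in\mathbb Y_{C,t}$, knowing nothing about the other coalitions. The square invariant sets of Hernandez et al. (2016) correspond to the time-invariant case with singleton coalitions and $u^i=K_ix^i$.

**Remark 1.** Suppose $B=0$, and put $\mathbb Z^s_t=\mathbb Z_t\cap(-\mathbb Z_t)$. Then $A\mathbb Z^s_t\subseteq\mathbb Z^s_{t+1}\subseteq\mathbb X$. Moreover, $\mathbb Z^s_t$ is preserved by reversing the signs of all the states of one coalition of $\mathcal P_t$.

In all the counterexamples, $B=0$ and every scalar state is constrained to $[-1,1]$. A node that receives no state in a construction is given one with zero dynamics.

**Example 1.** Fix $G$ and $\gamma>1$. For each edge $\{i,j\}$, give states $a,c$ to node $i$ and states $b,p$ to node $j$, with
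$$a^+=b^+=p,\qquad c^+=\tfrac\gamma2(a-b)+\tfrac14(a+b),\qquad p^+=c .$$
After one step $a=b$. From then on the maximum norm does not increase, and the state is halved every three steps. Hence $\|A^{k+1}\|_\infty\le\gamma2^{-\lfloor k/3\rfloor}$, and (2) holds with $H=3\lceil\log_2(2\gamma)\rceil$. The blocks $A_{ii}$ are nilpotent, so Assumption 2 holds with $K=0$.

Take any moving tube and any edge. Start in $\mathbb Z_0^s$ with $a=b=a_0>0$ and all other states zero. Whenever one of $\mathcal P_0,\mathcal P_3,\mathcal P_6,\dots$ cuts the edge, use Remark 1 to reverse the sign of $b$. The next three steps then multiply $a$ by $\gamma$ instead of $1/2$. If $k(t)$ of the first $t$ such partitions cut the edge, the constraints give $a_0\gamma^{k(t)}2^{-(t-k(t))}\le1$. Therefore
$$\limsup_{t\to\infty}\frac{k(t)}t\le\frac1{\log_2(2\gamma)}<1.\tag{4}$$
In particular, a fixed partition cannot cut any edge. On a connected graph it must be the centralized one.

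### 2.3 Classes of networks

Let $\mathcal G$ be a class of graphs with degrees at most $\Delta$. A coalition of diameter $S$ has at most $(\Delta+1)^S$ members.

**Definition 3 (Asymptotic dimension; Gromov, 1993).** The class $\mathcal G$ has dimension at most $d$ if for every $r$ there is a $\sigma(r)$ with the following property. Each $G\in\mathcal G$ is covered by sets $V_0,\dots,V_d$, each a union of clusters that have diameter at most $\sigma(r)$ and lie at mutual distance greater than $r$.

Chains and trees have dimension 1, and $d$-dimensional grids have dimension $d$. Classes of bounded treewidth have dimension at most 1. Classes excluding a fixed minor have dimension at most 2, with $\sigma(r)=O(r)$ for planar graphs. See Bonamy et al. (2020), Section 1.2, Theorems 1.1 and 1.4, and Corollary 1.10.

**Definition 4 (Property A).** The class $\mathcal G$ has property A if for every $\delta>0$ there is an $S$ such that each $G\in\mathcal G$ has a random partition of diameter at most $S$ that cuts each edge with probability at most $\delta$.

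This is the edge form of strong hyperfiniteness. Its equivalence with Yu's property A (Elek and Timár, 2023, Theorem 1) explains the name and is not used below.

## 3. Square invariant sets: existing approaches

### 3.1 Fixed partitions

Nilsson and Ozay (2015) search for separable invariant sets with linear matrix inequalities. Ghasemi, Sadraddini and Belta (2022) optimize over assume–guarantee contracts. Raković, Kern and Findeisen (2010) use families of square sets whose scalings obey a comparison system. These methods give sufficient conditions, and Example 1 shows that no choice of fixed local boundaries can handle every stable plant.

### 3.2 Time-varying sets and partitions

Periodic invariance (Lee and Kouvaritakis, 2006) and finite-step Lyapunov conditions (Gielen and Lazar, 2015; Noroozi and Sharifi, 2026) ask for a return or a decrease only after several steps. A stable plant does return to a square set, but the intermediate sets need not be square. Definition 2 requires a product at every instant.

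The closest architecture is coalitional MPC. Baldivieso-Monasterios and Trodden (2021) and Masero et al. (2021) study feasibility and stability under changing partitions. Baldivieso Monasterios, Trodden and Cannon (2019) compare the feasible regions of different partitions. The question here is what can be guaranteed for every plant when no coalition may ever be large. To the author's knowledge, no answer has been published.

### 3.3 Borrowed tools

The sets in Proposition 1 combine the output constraints of Gilbert and Tan (1991) with scalings resembling a comparison system. Lemma 1 is a form of the covering argument of Kolmogorov and Ostrand, used in coarse geometry by Brodskiy et al. (2008). Proposition 2(b) uses the correlated rounding of Kleinberg and Tardos (2002) and the Lovász local lemma. Proposition 3 uses Minkowski sums along a horizon, in the spirit of Raković et al. (2007), and the averaging of local solutions that is standard in work on property A.

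## 4. Global stabilization via moving tubes

### 4.1 Square sets from a schedule

A cut discards the correlation between its two sides, and may thereby restart a transient. The next definition counts how many restarts can accumulate before they decay.

Fix a periodic schedule and positive integers $q,h,m$. For a node $i$ and a time $s$, let $\ell(i,s)$ be the least $k\in\{1,\dots,h-1\}$ such that $\mathcal P_{s-k}$ cuts $\mathcal N_{qk}(i)$. If there is none, put $\ell(i,s)=h$.

**Definition 5 (Depth).** Write $\ell=\ell(i,s)$. A *step* leads from $(i,s)$ to any $(j,s-\ell)$ with $j\in\mathcal N_{q\ell}(i)$. It is *short*, with score $+1$, if $\ell<h$. It is *long*, with score $-m$, if $\ell=h$. Let $L(i,s)\ge0$ be the supremum of the total score over finite chains of steps from $(i,s)$, including the empty chain. The *depth* of the schedule is $\sup_{i,s}L(i,s)$.

Let $\Xi_i$ be compact convex neighbourhoods of the origin, with gauges $|\cdot|$, and put $\|\xi\|=\max_i|\xi^i|$.

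**Proposition 1.** Let $f$ be a possibly nonlinear map of range $q$. Suppose that $g\ge1$ and, for all $\xi$,
$$\|f^k(\xi)\|\le g\|\xi\|\quad(k\ge0),\qquad\|f^h(\xi)\|\le g^{-m}\|\xi\|.\tag{5}$$
If the schedule has depth at most $n$, then the periodic sets
$$\mathbb S_t=\Big\{\xi:\ |f^k(\xi)^i|\le g^{L(i,t+k)-n}\ \text{ for all }(i,k)\text{ with }0\le k<\ell(i,t+k)\Big\}\tag{6}$$
have the following properties.

(a) $\mathbb S_t$ is a product over $\mathcal P_t$. Its factor for $C$ involves only those components $f(\cdot)^j$ with $\mathcal N_q(j)\subseteq C$.

(b) $\{\xi:\sup_{k\geq0}\|f^k(\xi)\|\le g^{-n}\}\subseteq\mathbb S_t\subseteq\prod_i\Xi_i$.

(c) $f(\mathbb S_t)\subseteq\mathbb S_{t+1}$.

*Proof.* Constraint $(i,k)$ involves only the variables in $\mathcal N_{qk}(i)$. For $k=0$ this is one node. For $k\ge1$, the inequality $k<\ell(i,t+k)$ implies that $\mathcal P_t$ does not cut this ball, and the constraint uses only the components of $f$ in $\mathcal N_{q(k-1)}(i)$. This proves (a).

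The first inclusion in (b) follows from $L\ge0$. The second follows from the constraints with $k=0$ and from $L\le n$.

For (c), take $\xi\in\mathbb S_t$ and a constraint $(i,k)$ of $\mathbb S_{t+1}$. Put $s=t+1+k$ and $\ell=\ell(i,s)$. It must be shown that $|f^{k+1}(\xi)^i|\le g^{L(i,s)-n}$. If $k+1<\ell$, this is a constraint of $\mathbb S_t$.

Otherwise $k+1=\ell$ and $t=s-\ell$. Let $c\in\{1,-m\}$ be the score of the steps leaving $(i,s)$. Setting $\xi$ to zero outside $\mathcal N_{q\ell}(i)$ does not change $f^\ell(\xi)^i$. Hence (5) and the constraints with $k=0$ give
$$|f^\ell(\xi)^i|\le g^c\max_{j\in\mathcal N_{q\ell}(i)}|\xi^j|\le\max_{j\in\mathcal N_{q\ell}(i)}g^{c+L(j,t)-n}\le g^{L(i,s)-n}.$$
The last inequality holds because any chain from $(j,t)$ can be preceded by the step from $(i,s)$. ∎

### 4.2 Schedules of small depth

**Lemma 1.** Let $\mathcal G$ have dimension at most $d$, and let $R,T$ be positive integers. Each $G\in\mathcal G$ has partitions $\mathcal P_1,\dots,\mathcal P_T$ of diameter at most $\sigma(4RT+2R)+4RT$ such that each ball of radius $R$ is cut by at most $d$ of them.

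*Proof.* Take $V_0,\dots,V_d$ for $r=4RT+2R$. Let $a_t(i)$ be the least $a\ge1$ with $\operatorname{dist}(i,V_a)\le2Rt$. If there is none, then $i\in V_0$; put $a_t(i)=0$. Exactly one cluster of $V_{a_t(i)}$ lies within distance $2Rt$ of $i$. Let $\mathcal P_t$ group the nodes with the same index and the same cluster. The diameter bound follows.

Fix a ball of radius $R$ and an index $a\ge1$. On the ball, $\operatorname{dist}(\cdot,V_a)$ is either infinite or confined to an interval $[c,c+2R]$. The test $\operatorname{dist}(\cdot,V_a)\le2Rt$ can therefore vary over the ball only if $c\le2Rt<c+2R$, which holds for at most one $t$.

So $a_t$ is constant on the ball for all but $d$ values of $t$. For those $t$, the clusters assigned to two nodes of the ball are within distance $4RT+2R=r$, and hence coincide. ∎

Choosing one of these partitions uniformly at random shows that finite dimension implies property A.

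**Proposition 2.** Fix positive integers $q,h$.

(a) If $\mathcal G$ has dimension at most $d$, where $d\ge1$, then each $G\in\mathcal G$ has a schedule of period $dh$ and depth at most $d$, for $m=d$.

(b) If $\mathcal G$ has property A, then there is an $n$ such that each $G\in\mathcal G$ has a schedule of period $nh$ and depth at most $n$, for $m=1$.

In both cases the diameter is bounded independently of $G$.

*Proof.* (a) Repeat periodically the partitions of Lemma 1 for $R=(d+1)qh$ and $T=dh$. Suppose that $d+1$ consecutive short steps start at $(i,s)$ and arrive at times $s_1>\dots>s_{d+1}$. Each $\mathcal P_{s_a}$ then cuts $\mathcal N_R(i)$. The times are distinct modulo $T$, since $s_1-s_{d+1}\le d(h-1)<T$. This contradicts Lemma 1.

Thus each run of short steps scores at most $d$. Every run except possibly the last is followed by a step of score $-d$, so the depth is at most $d$.

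(b) Put $R=qh$, and let $b\ge2$ bound the size of the balls of radius $R$. Put $p=(4hb^3)^{-2}$. Take a random partition from Definition 4 for $\delta=p/(2b)$, with diameter at most $S$.

First this partition is replaced by one with short-range dependence. Let $\pi_D$ be the probability that $D$ is a block, so that $\sum_{D\ni i}\pi_D=1$. Give each $D$ with $\pi_D>0$ an independent exponential variable of rate $\pi_D$. Each node picks, among the sets containing it, the one with the least variable. Nodes with the same pick form a block, of diameter at most $S$.

Adjacent nodes can pick differently only if the least variable among the sets containing either of them belongs to a set containing just one. These sets have total rate at most $2\delta$, out of a total of at least 1. So each edge is cut with probability at most $2\delta$. By a union bound over a spanning tree, each ball of radius $R$ is cut with probability at most $p$.

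Draw $T=nh$ such partitions independently and repeat them periodically. Let $E_i$ be the event that some chain of $n$ steps starting at node $i$ has at least $n/2$ short steps. Counting the starting time modulo $T$, there are at most $T(hb)^n$ candidate sequences $(i_a,s_a)_{a=0}^n$. In each, $s_1,\dots,s_n$ are distinct modulo $T$, and a short step from $(i_a,s_a)$ requires $\mathcal P_{s_{a+1}}$ to cut $\mathcal N_R(i_a)$. Hence
$$\Pr(E_i)\le nh\,(hb)^n\,2^np^{n/2}=nh\,(2b^2)^{-n}.$$

The event $E_i$ is determined by the variables of the sets that meet $\mathcal N_{nR}(i)$. It is therefore independent of the family of all $E_j$ with $j\notin\mathcal N_{2nR+S}(i)$. The latter ball has at most $b^{2n+S}$ nodes.

The local lemma states that events of probability at most $P$, each independent of all but $J-1$ others, can be avoided simultaneously if $ePJ\le1$ (Alon and Spencer, Chapter 5). Here it suffices that $e\,nh\,2^{-n}b^S\le1$, which holds for a large $n$ independent of $G$.

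If no $E_i$ occurs, every $n$ consecutive steps have negative total score. The depth is then at most $n$. ∎

### 4.3 A control law of bounded range

Condition (2) allows every input to depend on the whole state. The next result removes this dependence at arbitrarily small cost.

**Proposition 3.** Let $\mathcal G$ have property A, and fix $\gamma$, $H$ and $\beta\in[1/2,1)$. There are $q_0$ and $\mu<1$ with the following property. Every $(\gamma,H)$-plant on a graph of $\mathcal G$ has a compact convex set $\Omega$ and a positively homogeneous law $\kappa$ of range $q_0$ such that
$$\beta^2(\mathcal R_H\cup\gamma^{-1}\mathbb X)\subseteq\Omega\subseteq\mathbb X,\tag{7}$$
$$\kappa(x)\in\mathbb U,\quad Ax+B\kappa(x)\in\mu\Omega\qquad(x\in\Omega).\tag{8}$$
The component $\kappa^i$ depends on the plant only through its restriction to $\mathcal N_{q_0}(i)$.

*Proof.* *Step 1: the set $\Omega$.* By (2), the zero input takes $c\gamma^{-1}\mathbb X$ into $c\mathcal R_H$. So $c\gamma^{-1}\mathbb X$ can be steered to $\frac c2\gamma^{-1}\mathbb X$ in $H+1$ steps, within $c(\mathbb X\times\mathbb U)$. Also, $\mathcal R_H$ can be steered to $\frac12\gamma^{-1}\mathbb X$ in $H$ steps.

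By repetition, every state in $\mathcal R_H\cup\gamma^{-1}\mathbb X$ has an admissible trajectory that lies in $2^{-j}\mathbb X$ from time $j(H+1)$ onwards. Hence
$$\mathcal R_H\cup\gamma^{-1}\mathbb X\subseteq\mathcal R_k\qquad\text{for }k\ge k_0:=(H+1)\lceil\log_2(2\gamma)\rceil.$$
Put $N=\lceil k_0/(1-\beta)\rceil$, $\nu=\beta^{1/N}$ and
$$\Omega=\frac1N\bigoplus_{k=1}^N\nu^k\mathcal R_k.$$
At least $\beta N$ indices satisfy $k\ge k_0$, and $\nu^k\ge\beta$. This gives (7). Furthermore $\mathcal R_0\subseteq\frac12\mathcal R_N\subseteq\nu^N\mathcal R_N$, so
$$\frac1N\bigoplus_{k=1}^N\nu^k\mathcal R_{k-1}\subseteq\nu\Omega.\tag{9}$$

*Step 2: local plans.* Let $D\subseteq\mathcal M$ and $1\le k\le N$. A *$k$-plan on $D$* is an initial state in $\mathbb X_D$ and $k$ inputs in $\mathbb U_D$ such that (1) holds at every node $i$ with $\mathcal N_N(i)\subseteq D$. At these nodes, the states up to time $k$ are determined by the data on $D$.

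Let $\Omega_D$ consist of the sums $\frac1N\sum_k\nu^ky_k$, where $y_k$ is the initial state of a $k$-plan on $D$. This set is compact and convex. It contains the projection of $\Omega$, and is thus a neighbourhood of the origin.

For each boundary point of $\Omega_D$, select the representing family of plans with least Euclidean norm. Extend the selection to all $x_D$ by positive scaling. The sets of plans are convex and contain zero, so the selection consists of plans whenever $x_D\in\Omega_D$.

*Step 3: averaging.* Choose $\delta>0$ so that $\eta=2\delta\gamma^{N+1}$ satisfies $\mu:=(1+\eta)\nu<1$. Property A and a union bound give a random partition, of diameter at most some $q_0$, that cuts each ball of radius $N$ with probability at most $\delta$.

Given $x$ and $k$, use on each block $D$ the $k$-th selection for $x_D$. Together these define a random trajectory of the whole plant. Its expectation $(\bar x_t[k],\bar u_t[k])$ is also a trajectory, and $x=\frac1N\sum_k\nu^k\bar x_0[k]$. Define the deterministic law
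$$\kappa(x)=\frac1N\sum_{k=1}^N\nu^k\bar u_0[k].$$
It has the stated homogeneity and locality.

Let $x\in\Omega$. Every realization starts in $\mathbb X$ and has inputs in $\mathbb U$, so the averaged inputs and $\kappa(x)$ lie in $\mathbb U$. By (2), every realization stays in $\gamma^N\mathbb X$. It satisfies (1) at node $i$ unless $\mathcal N_N(i)$ is cut.

By convexity, the gauge of an averaged local state therefore exceeds its bound in (1), which is $1$ or $1/(2\gamma)$, by at most $\delta\gamma^N$. Thus $\bar x_1[k]\in(1+\eta)\mathcal R_{k-1}$. By (9),
$$Ax+B\kappa(x)=\frac1N\sum_k\nu^k\bar x_1[k]\in(1+\eta)\nu\Omega=\mu\Omega.\qquad∎$$

### 4.4 From global stabilizability to local tubes (main result)

**Theorem 1.** Let $\mathcal G$ be a class of graphs of bounded degree, let $d\ge1$ be an integer, and let $\gamma>1$.

(i) Suppose that $\mathcal G$ has dimension at most $d$. For every $H$ and $\varepsilon\in(0,1)$ there are $S$, $T$ and $\lambda<1$ such that every $(\gamma,H)$-plant on a graph $G\in\mathcal G$ has a $T$-periodic moving tube with diameter at most $S$, rate $\lambda$, and
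$$(1-\varepsilon)\,\gamma^{-d}\,\big(\mathcal R_H\cup\gamma^{-1}\mathbb X\big)\subseteq\mathbb Z_t\qquad\text{for all }t.$$
One schedule serves all these plants on $G$. Each $\mathbb Y_{C,t}$ depends on the plant only through $A_{CC}$, $B_{CC}$, $\mathbb X_C$ and $\mathbb U_C$.

(ii) Suppose that $\mathcal G$ has dimension at least $d$. There is an $H$ such that, for every $S$, some $(\gamma,H)$-plant on a graph of $\mathcal G$ satisfies Assumption 2 and has the following property. Every moving tube of diameter at most $S$, periodic or not, with $\theta\mathcal R_H\subseteq\mathbb Z_0$ has
$$\theta\le\gamma^{-d}.$$

*Proof of (i).* Choose $\beta\in[1/2,1)$ with $\beta^{3d+2}\ge1-\varepsilon$, and apply Proposition 3. Fix $\lambda$ with $\max(\mu,\beta)<\lambda<1$. On pairs $\xi=(x,u)$, with $\Xi_i=\mathbb X_i\times\mathbb U_i$, define
$$f(x,u)=(x',\kappa(x')),\qquad x'=\lambda^{-1}(Ax+Bu).$$
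This map is positively homogeneous and has range $q=q_0+1$.

Put $g=\gamma\beta^{-3}$. If $\|\xi\|\le1$, then (2) and (7) give $x'\in g\Omega$. If $x\in c\Omega$ and $u=\kappa(x)$, then (7) and (8) give $\|(x,u)\|\le c$ and $x'\in c(\mu/\lambda)\Omega$. Hence
$$\|f^k(\xi)\|\le g(\mu/\lambda)^{k-1}\|\xi\|\qquad(k\ge1).$$
So (5) holds with $m=d$ and an $h$ independent of the plant.

Take the schedule of Proposition 2(a) and the sets (6) with $n=d$. Let $\mathbb Y_t$ be the closed convex hull of $\mathbb S_t$. It is a product over $\mathcal P_t$ and lies in $\mathbb X\times\mathbb U$. Proposition 1(c) gives (3) on $\mathbb S_t$, and (3) passes to the closed convex hull by linearity.

By Proposition 1(b), $\mathbb S_t$ contains $g^{-d}(x,\kappa(x))$ for every $x\in\Omega$. Thus
$$\mathbb Z_t\supseteq g^{-d}\Omega\supseteq\beta^{3d+2}\gamma^{-d}(\mathcal R_H\cup\gamma^{-1}\mathbb X).$$
Finally, $f(\cdot)^j$ depends only on the model in $\mathcal N_q(j)$. The locality statement follows from Proposition 1(a). ∎

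*Proof of (ii).* Since the dimension is not at most $d-1$, there is an integer $r\ge1$ with the following property. For every $S$, some $G\in\mathcal G$ cannot be covered by $d$ sets, each a union of clusters of diameter at most $S$ at mutual distance greater than $r$. Fix $S$ and such a $G$.

*Any $d$ partitions of $G$ of diameter at most $S$ cut a common ball of radius $r$.* Indeed, the sets $\{i:\mathcal N_r(i)\subseteq C\}$, for the blocks $C$ of one partition, are clusters of the above kind. The clusters of the $d$ partitions must therefore miss some node $v$. Each partition then cuts $\mathcal N_r(v)$, and hence cuts an edge inside it.

The plant is a direct sum of shift registers. There is one for every node $v$ and every sequence $e_1,\dots,e_d$ of edges in $\mathcal N_r(v)$, where $e_a=\{i_a,j_a\}$. A register consists of layers $0,1,2,\dots$ of scalar states, and the next value of a layer is a linear function of the current value of the preceding layer.

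Layer 0 is one state at $v$, whose next value is zero. Layer 1 is one state at $v$, which receives $\gamma$ times layer 0. Then, for $a=1,\dots,d$, append:

1. $r$ layers that copy the value along a path from $v$ to $i_a$, waiting where necessary;
2. a *double layer* of two states, at $i_a$ and $j_a$, both of which copy the value;
3. one state at $i_a$ that receives $\gamma/2$ times the difference of these two states;
4. $r$ layers that copy the value back to $v$.

With $\tau=2r+2$, the $a$-th double layer has index $t_a=(a-1)\tau+r+2$, and the last layer has index $1+d\tau$. Put $H=2+d\tau$, which does not depend on $S$. Then $A^H=0$ and every $A_{ii}$ is nilpotent, so Assumption 2 holds with $K=0$.

The transitions out of layer 0 and out of the double layers have maximum norm $\gamma$. All other transitions have norm 1. A product of consecutive transitions that both enters and leaves a double layer is zero. A nonzero product thus contains at most one transition of norm $\gamma$, and $\|A^k\|_\infty\le\gamma$ for all $k$. It follows that
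$$\mathcal R_H=\{x:\|A^kx\|_\infty\le1\text{ for all }k\ge0\}\supseteq\gamma^{-1}\mathbb X,$$
and that (2) holds.

Now take a moving tube of diameter at most $S$ with $\theta\mathcal R_H\subseteq\mathbb Z_0$ and $\theta>0$. Choose the register for which $\mathcal P_{t_a}$ cuts $e_a$ for every $a$. The state with value $\theta/\gamma$ in its layer 0, and zero elsewhere, belongs to $\mathbb Z^s_0$. At time 1 the value is $\theta$.

At time $t_a$ the value occupies the $a$-th double layer, whose two states lie in different coalitions. By Remark 1, one of their signs can be reversed without leaving $\mathbb Z^s_{t_a}$. The next transition then multiplies the modulus by $\gamma$. After $d$ such stages, $\mathbb Z^s_{1+d\tau}\subseteq\mathbb X$ contains a state with an entry of modulus $\theta\gamma^d$. Hence $\theta\gamma^d\le1$. ∎

Under Assumption 2 the given gains can be kept, and no $\varepsilon$ is lost.

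**Corollary 1.** Let Assumption 2 hold for a plant on a graph from a class of dimension at most $d$, where $d\ge1$. Put $\Xi=\{x\in\mathbb X:Kx\in\mathbb U\}$, and let $\mathcal O_\infty=\{x:F^kx\in\Xi\text{ for all }k\ge0\}$ be the maximal admissible set. Choose $\gamma>1$ and $h\geq1$ with $F^k\Xi\subseteq\gamma\Xi$ for all $k$ and $F^h\Xi\subseteq\gamma^{-d}\Xi$. Then there are a schedule and sets $\mathbb Z_t$, of period $dh$ and square with respect to $\mathcal P_t$, such that
$$F\mathbb Z_t\subseteq\mathbb Z_{t+1},\qquad\gamma^{-d}\mathcal O_\infty\subseteq\mathbb Z_t\subseteq\mathcal O_\infty .$$
The diameter is bounded in terms of the class, $d$ and $h$. It is $O(h^2)$ for planar graphs with $d=2$.

*Proof.* Since $K$ is block-diagonal, $\Xi$ is a product and $F$ has range 1. Apply Propositions 1 and 2(a) to $f(x)=Fx$. Invariance gives $\mathbb Z_t\subseteq\mathcal O_\infty$, and Lemma 1 gives the diameter. ∎

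For polytopic constraints, (6) lists the inequalities of these sets explicitly. The plant in Theorem 1(ii) has $\mathcal O_\infty=\mathcal R_H$, so the factor in Corollary 1 is also optimal on classes of dimension exactly $d$.

If the retained fraction may depend on $H$, finite dimension can be weakened.

**Theorem 2.** For a class $\mathcal G$ of bounded degree, the following are equivalent.

(a) $\mathcal G$ has property A.

(b) For all $\gamma,H$ there are $S$, $T$, $\theta>0$ and $\lambda<1$ such that every $(\gamma,H)$-plant on a graph of $\mathcal G$ has a $T$-periodic moving tube of diameter at most $S$ and rate $\lambda$, with $\theta(\mathcal R_H\cup\gamma^{-1}\mathbb X)\subseteq\mathbb Z_t$ for all $t$.

(c) For all $\gamma,H$ there is an $S$ such that every $(\gamma,H)$-plant on a graph of $\mathcal G$ has some moving tube of diameter at most $S$.

*Proof.* Assume (a). Repeat the proof of Theorem 1(i) with $\beta=1/2$ and $m=1$, using the schedule and the depth $n$ of Proposition 2(b). This gives (b) with $\theta=\beta^2g^{-n}$. Clearly (b) implies (c).

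Assume (c), and let $\delta>0$. Choose $\gamma>1$ with $1/\log_2(2\gamma)<\delta$. Take $H$ from Example 1 and $S$ from (c). For any $G\in\mathcal G$, the plant of Example 1 has a moving tube of diameter at most $S$. The graph has finitely many edges, so by (4) there is a $t$ with $k(t)\le\delta t$ for all of them. A uniform choice among $\mathcal P_0,\mathcal P_3,\dots,\mathcal P_{3(t-1)}$ satisfies Definition 4. ∎

**Remark 2.** By Theorem 1, the constant $\theta$ in (b) can be chosen independently of $H$ exactly when $\mathcal G$ has finite dimension.

### 4.5 Tube MPC

Take a tube from Theorem 1(i) or Theorem 2(b), so that $\lambda<1$ and $\theta\gamma^{-1}\mathbb X\subseteq\mathbb Z_t$ for a known $\theta>0$. At time $t$, coalition $C$ computes the gauge $a_C$ of its own state with respect to $\mathbb Z_{C,t}$. It then applies any input satisfying
$$(x_C,u_C)\in a_C\mathbb Y_{C,t},\tag{10}$$
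for instance one that minimizes a local predicted cost.

**Proposition 4.** Constraint (10) is always feasible. If $x_0\in\mathbb Z_0$, then the state and input constraints hold at all times and, in the gauge of $\mathbb X$,
$$\|x_t\|\le\gamma\theta^{-1}\lambda^t\|x_0\|.$$
The constraints and the inclusion $x_t\in\mathbb Z_t$ persist under additive disturbances in $(1-\lambda)\theta\gamma^{-1}\mathbb X$.

*Proof.* Feasibility follows from the definition of $\mathbb Z_{C,t}$. The function $V_t=\max_Ca_C$ is the gauge of $\mathbb Z_t$, so $\|x\|\le V_t(x)\le\gamma\theta^{-1}\|x\|$. By (10), $(x_t,u_t)\in V_t(x_t)\mathbb Y_t$, and (3) gives $V_{t+1}(x_{t+1})\le\lambda V_t(x_t)$. A disturbance of the stated size adds at most $1-\lambda$ to the right-hand side. ∎

The sets are therefore robustly invariant. After scaling, they can also serve as cross sections for the deviation from a nominal trajectory of the plant.

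## 5. Examples

### 5.1 Case 1: a chain

Consider a chain of any length under Assumption 2, with $\gamma$ and $h$ as in Corollary 1 for $d=1$. Let $\mathcal P_t$ consist of the intervals obtained by cutting the edges $\{j,j+1\}$ with
$$j\equiv4ht\pmod{4h^2}.$$
The period is $h$, and the coalitions have at most $4h^2$ members. A ball of radius $2h$ contains at most one edge with $j$ divisible by $4h$, so it is cut at most once per period. The proof of Proposition 2(a) gives depth at most 1. The sets (6) then contain $\gamma^{-1}\mathcal O_\infty$.

This applies in particular to Example 1 on a chain, where every fixed nontrivial partition fails.

### 5.2 Case 2: smaller coalitions

On chains, a coalition size quadratic in the settling time is necessary, in the worst case, to approach the fraction $1/\gamma$.

Let $h\ge2$, and take a chain made of $h-1$ windows of $h$ edges each. Build a register for each window, each pair of edges $e,e'$ in it (possibly equal), and each pair of times $h+1\le t<t'\le2h$. Layers 0 and 1 are as in Theorem 1(ii), at the left end of the window. The value is then copied along two parallel branches. One has a double layer on $e$ at index $t$, and the other has a double layer on $e'$ at index $t'$. Each double layer is followed by $\gamma/2$ times its difference.

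Both branches are back at the left end at layer $3h$, with values $y$ and $y'$. The last layer has two states, which receive $w(y+y')$ and $w(y-y')$, where $w=\gamma/(1+\gamma)$.

Then $A^{3h+2}=0$. The absolute row sums from an earlier layer into the last layer are $0$, $w\gamma$, $w$, $w(1+\gamma)$ or $2w$, all at most $\gamma$. The other rows are bounded as before. So this is a $(\gamma,H)$-plant with $H=3h+2$.

Let a moving tube satisfy $\theta\mathcal R_H\subseteq\mathbb Z_0$. Suppose that one window is cut at two of the times $h+1,\dots,2h$. Remark 1 then produces $|y|=|y'|=\gamma\theta$ in the corresponding register, which forces $2w\gamma\theta\le1$.

Hence, if $\theta>(1+\gamma)/(2\gamma^2)$, each window is cut at most once during these $h$ times. This threshold is strictly below $1/\gamma$. There are only $h-1$ windows, so at some time the whole chain, of diameter $h(h-1)$, is one coalition.

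### 5.3 Case 3: non-existence

Let $G$ be an expander, in which every set $D$ of at most $M/2$ nodes has at least $c|D|$ outgoing edges. A partition with no block larger than $M/2$ cuts at least $cM/2$ edges, which is at least a fraction $c/\Delta$ of all edges.

Take the plant of Example 1 with $\log_2(2\gamma)>\Delta/c$. Averaging (4) over the edges shows that every moving tube must at some time place more than half of the network in one coalition. Yet $\gamma$, $H$ and the local state dimensions are bounded independently of $M$.

## 6. Conclusion

For constrained linear plants with uniform centralized overshoot $\gamma$ and recovery time $H$, on bounded-degree graphs, the worst-case conservatism of moving square sets is determined by the geometry of the network. Bounded coalitions suffice for all $\gamma$ and $H$ exactly under property A. In finite asymptotic dimension $d\ge1$, they retain any fraction below $\gamma^{-d}$ of the centralized feasible region, and no fraction above $\gamma^{-d}$ can be guaranteed for every $H$.

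The construction needs a common clock, known values of $\gamma$ and $H$, a schedule computed offline from the graph, and full communication inside each current coalition. The lower bound concerns the worst plant in a class, and a particular plant may lose less. The coalition size is quadratic in the settling time for fixed gains on planar graphs, but the bound obtained through Proposition 3 is much larger. The least size needed without Assumption 2 remains open.

## References

- Alon, N. and Spencer, J. *The Probabilistic Method*. Wiley.
- Baldivieso-Monasterios, P.R. and Trodden, P.A. (2021). Coalitional predictive control: consensus-based coalition forming with robust regulation. *Automatica* 125, 109380.
- Baldivieso Monasterios, P.R., Trodden, P.A. and Cannon, M. (2019). On feasible sets for coalitional MPC. *IEEE CDC*.
- Bonamy, M., Bousquet, N., Esperet, L., Groenland, C., Liu, C.-H., Pirot, F. and Scott, A. (2020). Asymptotic dimension of minor-closed families and Assouad–Nagata dimension of surfaces. arXiv:2012.02435.
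- Brodskiy, N., Dydak, J., Levin, M. and Mitra, A. (2008). A Hurewicz theorem for the Assouad–Nagata dimension. *J. London Math. Soc.* 77.
- Elek, G. and Timár, Á. (2023). Strong almost finiteness. arXiv:2308.14554.
- Ghasemi, K., Sadraddini, S. and Belta, C. (2022). Compositional synthesis for linear systems via convex optimization of assume-guarantee contracts. arXiv:2208.01701.
- Gielen, R.H. and Lazar, M. (2015). On stability analysis methods for large-scale discrete-time systems. *Automatica* 55.
- Gilbert, E.G. and Tan, K.T. (1991). Linear systems with state and control constraints: the theory and application of maximal output admissible sets. *IEEE Trans. Automat. Control* 36.
- Gromov, M. (1993). Asymptotic invariants of infinite groups. In *Geometric Group Theory*, vol. 2. Cambridge University Press.
- Hernandez, B., Baldivieso, P. and Trodden, P. (2016). Distributed MPC: guaranteeing global stabilizability from locally designed tubes. arXiv:1611.00586.
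- Kleinberg, J. and Tardos, É. (2002). Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM* 49.
- Lee, Y.I. and Kouvaritakis, B. (2006). Constrained robust model predictive control based on periodic invariance. *Automatica* 42.
- Masero, E., Maestre, J.M., Ferramosca, A., Francisco, M. and Camacho, E.F. (2021). Robust coalitional model predictive control with predicted topology transitions. *IEEE Trans. Control Netw. Syst.*
- Nilsson, P. and Ozay, N. (2015). Synthesis of separable controlled invariant sets for modular local control design. arXiv:1510.02990.
- Noroozi, N. and Sharifi, M. (2026). Distributed model predictive control via finite-step control Lyapunov functions. arXiv:2608.22382.
- Raković, S.V., Kern, B. and Findeisen, R. (2010). Practical set invariance for decentralized discrete time systems. *IEEE CDC*.
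- Raković, S.V., Kerrigan, E.C., Mayne, D.Q. and Kouramas, K.I. (2007). Optimized robust control invariance for linear discrete-time systems: theoretical foundations. *Automatica* 43.
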